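# The Limits of Concavity in Network Design with Mixed Packet Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ketabi and Salzborn showed that the cost of an optimally dimensioned network is concave in the loads when capacity costs are concave and performance depends only on the ratios of load to capacity. One path per commodity is then optimal. We determine how much of this survives when the links are M/G/1 queues, the capacity cost is concave and nondecreasing, and the commodities have different packet length distributions. If each backlog may exceed a given level with probability at most $\varepsilon$, then the worst factor by which concavity fails and the worst price of single-path routing both have exact order $\log(1/\varepsilon)/(\log\log(1/\varepsilon))^2$ as $\varepsilon\to0$. With $r$ length distributions and unrestricted $\varepsilon$, both have supremum $r$, even for constant and nearly equal lengths. Under a bound on the total mean delay of first-come first-served links, both have supremum $5/4$. The examples are directed single-source networks with linear costs.

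**Key words:** Network design, concave costs, single-path routing, buffer overflow, effective bandwidth.

## 1. The Network Design Problem with Several Packet Types

A network with link set $L$ has to carry finitely many commodities. Commodity $k$ offers $t_k>0$ bits per unit time and has a finite set $P_k$ of admissible paths. A *routing* $h$ divides $t_k$ into amounts $h_{kP}\geqslant0$, $P\in P_k$. It is a *single-path routing* if each commodity uses only one path. The traffic of commodity $k$ on link $e$, and the load of that link, are

$$f_{ek}=\sum_{P\in P_k:\,e\in P}h_{kP},\qquad f_e=\sum_k f_{ek}. \tag{1}$$

A capacity vector $c\geqslant 0$ costs $X(c)$, and a performance requirement decides which pairs $(h,c)$ are feasible. The cost of a routing is

$$H(h)=\inf\{X(c)\mid (h,c)\text{ is feasible}\}. \tag{2}$$

Ketabi and Salzborn [9] treat requirements that involve the routing only through the loads $f_e$. Their Concavity Theorem says, under mild further conditions, that $H$ is concave if $X$ is concave and feasibility is preserved when the load and capacity of any link are multiplied by a common factor. This covers the classical delay model of Gerla and Kleinrock [5] and implies that some single-path routing is optimal. They expect the argument to extend to more elaborate formulas for Poisson traffic [9, Sections 3.3 and 5].

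If the commodities have different packet lengths, the scaling property still holds. However, rerouting now changes the composition of a link's traffic as well as its amount. We measure the effect in two ways. For $\kappa\geqslant1$, call $H$ *$\kappa$-concave* if

$$\sum_i\theta_iH(h^i)\leqslant\kappa\,H\Big(\sum_i\theta_ih^i\Big) \tag{3}$$

for every finite convex combination of routings. Equivalently, some concave function lies between $H$ and $\kappa H$. The *price of single-path routing*, or simply the *price*, is the least cost of a single-path routing divided by $\inf_hH(h)$, when this infimum is positive. Every routing is a convex combination of single-path routings, so (3) bounds the price by $\kappa$.

The closest earlier work on mixed traffic concerns effective bandwidths, which are linear rules for assigning capacity. Kelly [7] gave a linear condition that suffices for a tail constraint in the multiclass M/G/1 queue. For a wide class of sources such rules become exact in the large-buffer limit [8], although they can be inaccurate away from it [4]. An exact linear rule would make $H$ concave. Kleinberg, Rabani and Tardos [10] used effective bandwidths to pack bursty connections on bufferless links, with approximation factors that grow as the overflow probability decreases. Gaps between routing regimes are also known when the demands are uncertain [6]; here they are fixed. We know of no earlier matching bounds for the queueing models below.

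Our purpose is to find the best $\kappa$ in (3), exactly or up to a constant factor, and to construct networks whose price matches it.

## 2. Store-and-forward links with mixed packet lengths

The packets of commodity $k$ form a Poisson stream and have independent lengths distributed as $Z_k>0$. Each packet chooses its path independently, in the proportions given by $h$. Each link is evaluated as a stationary M/G/1 queue with unlimited waiting room.

Let $\nu_k$ be the probability measure on $(0,\infty)$ with density $\Pr(Z_k>y)/\mathrm EZ_k$. For a link with $0<f_e<c_e$ put

$$\mu_e=\frac1{c_e}\sum_kf_{ek}\nu_k . \tag{4}$$

Its total mass is $\|\mu_e\|=f_e/c_e$.

A measure $\mu$ on $(0,\infty)$ with $\|\mu\|<1$ defines a random walk starting at $0$. At each stage the walk stops with probability $1-\|\mu\|$, and makes a step in $dy$ with probability $\mu(dy)$. The Pollaczek–Khinchine formula [1, Chapter VIII] states that the backlog of link $e$, in bits, is distributed as the final position of the walk defined by $\mu_e$. The probability that the walk defined by $\mu$ ends above $b>0$ is

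$$\psi_b(\mu)=\sum_{j\geqslant1}\mu^{\otimes j}\{y_1+\dots+y_{j-1}\leqslant b<y_1+\dots+y_j\}. \tag{5}$$

Hence $\mu'\leqslant\mu$ implies $\psi_b(\mu')\leqslant\psi_b(\mu)$. Also, with $*$ denoting convolution,

$$\max_{j\geqslant1}\mu^{*j}(b,\infty)\leqslant\psi_b(\mu)\leqslant\sum_{j\geqslant1}\mu^{*j}(b,\infty). \tag{6}$$

We consider two requirements. Both demand $c_e>f_e$ on loaded links and ignore unloaded links.

In the *overflow model*, levels $b_e>0$ and a probability $\varepsilon$ are given, and every loaded link must satisfy

$$\psi_{b_e}(\mu_e)\leqslant\varepsilon. \tag{7}$$

In the *delay model*, packets are served in order of arrival and the lengths have finite second moments. The mean number of packets at link $e$ is then [1]

$$G_e=\frac{f_e}{c_e}+\frac{\lambda_eg_e}{2c_e(c_e-f_e)},\qquad \lambda_e=\sum_k\frac{f_{ek}}{\mathrm EZ_k},\qquad g_e=\sum_kf_{ek}\frac{\mathrm EZ_k^2}{\mathrm EZ_k}. \tag{8}$$

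The requirement is $\sum_eG_e\leqslant q$ for a given $q>0$.

If all the $Z_k$ have the same distribution, then (7) and (8) depend only on the ratios $f_e/c_e$, which is the situation of [9].

## 3. The Overflow Result

### 3.1. ASSUMPTIONS

The following assumptions hold throughout.

1. The cost $X$ is nonnegative, concave and nondecreasing on $[0,\infty)^L$. It need not be separable.
2. Every packet length has a finite mean. Commodities with the same length distribution are said to have the same *type*.
3. In the overflow model $0<\varepsilon\leqslant1/4$. We write $n=\lceil\log(1/\varepsilon)\rceil$, and all logarithms have base 2.

Call an instance *elementary* if its graph is directed and acyclic, all commodities have the same source, all paths are admissible, and $X(c)$ is the total capacity of the links leaving the source. The arrivals at these links are exactly Poisson, so the formulas of Section 2 involve no approximation on any link that is paid for.

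### 3.2. THE OVERFLOW THEOREM

THEOREM 1. *There are absolute constants $K_1,K_2>0$ such that the following hold in the overflow model.*

*(a) For every sufficiently small $\varepsilon$ there is an elementary instance with price at least $K_1n/\log^2n$. It has at most $1/\varepsilon$ nodes, and each commodity has two packet lengths.*

*(b) In every instance, $H$ is $(K_2n/\log^2n)$-concave.*

### 3.3. PROOF OF THE LOWER BOUND

We first reduce the problem to a single link. The graph used for this is familiar from lower bounds for on-line network design; see for instance [11].

LEMMA 1. *Fix $b$, $\varepsilon$ and $r$ types. Suppose that $d_1,\dots,d_r,\bar c>0$ have the following properties for a link subject to (7) with level $b$.*

*(i) If the link carries traffic $xd_i$ of type $i$, it needs capacity at least $x$, whatever else it carries.*

*(ii) If it carries traffic $d_i$ of every type $i$ simultaneously, capacity $\bar c$ suffices.*

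*Then for every integer $M\geqslant2$ there is an elementary instance with these types and price at least $(1-1/M)r/\bar c$. For $M=2$ it has $2^r$ nodes.*

*Proof.* Take a complete $M$-ary tree with its root in layer $1$, its leaves in layer $r$, and all links directed towards the root. Add a source with an *access link* to each of the $M^{r-1}$ leaves. Every node in layer $i$ is the destination of one commodity of type $i$ with traffic $M^{r-i}d_i$. All links have level $b$. The tree links are free and can be made feasible by giving them enough capacity.

Divide each commodity equally over its $M^{r-i}$ paths. Every access link then carries $d_i$ of each type, so the cost is at most $\bar cM^{r-1}$.

In a single-path routing, the $M^{i-1}$ commodities of layer $i$ use distinct access links. By (i), at least $M^{i-1}$ access links have capacity at least $M^{r-i}$. The cost is therefore

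$$\int_0^\infty\#\{\text{access links }e\mid c_e\geqslant x\}\,dx\geqslant\sum_{i=1}^rM^{i-1}(M^{r-i}-M^{r-i-1})=r\Big(1-\frac1M\Big)M^{r-1}.\qquad\square$$

We now need many types that share a link almost for free. In the construction, each type overflows the link through $j$ steps that fall just short of $b$ and one small step that closes the gap. The size of the gap is different for each type.

*Proof of Theorem 1(a).* Put

$$j=\lceil\log n\rceil,\qquad r=\Big\lfloor\frac n{5j^2}\Big\rfloor,\qquad a=(2\varepsilon)^{1/(j+1)},\qquad b=j.$$

Since $\log(1/a)\geqslant(n-2)/(j+1)$, for large $n$ we have

$$r\leqslant2^j,\qquad a\leqslant4^{-j(2r+1)},\qquad 2^r/(2j)\geqslant n+3. \tag{9}$$

For $i=1,\dots,r$ let $\eta_i=2^{-r-i}$. Superpose two independent Poisson streams:

- packets of length $1-\eta_i$, at $a\eta_i$ packets per unit time;
- packets of length $4j\eta_i$, at $a\eta_i^{-2j}$ bits per unit time.

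Let type $i$ be the resulting length distribution and $d_i$ the resulting bit rate. Then $d_i\nu_i=\alpha_i+\beta_i$, where $\alpha_i$ has density $a\eta_i$ on $(0,1-\eta_i)$, and $\beta_i$ is uniform on $(0,4j\eta_i)$ with mass $a\eta_i^{-2j}$.

To verify (i), suppose that $\mu\geqslant(x/c)(\alpha_i+\beta_i)$. The walk passes $b$ if its first $j$ steps lie in $(1-2\eta_i,1-\eta_i)$ and the next lies in $(2j\eta_i,4j\eta_i)$. Thus

$$\psi_b(\mu)\geqslant(x/c)^{j+1}(a\eta_i^2)^j\cdot\tfrac12a\eta_i^{-2j}=(x/c)^{j+1}\varepsilon,$$

and feasibility forces $c\geqslant x$.

We verify (ii) with $\bar c=288$. Put

$$A=\frac1{144}\sum_i\alpha_i,\qquad B=\frac1{144}\sum_i\beta_i,\qquad a'=\frac a{144},$$

so that the measure (4) is $\mu=(A+B)/2$. The $\eta_i$ that are smaller than $1-y$ have sum at most $2(1-y)$. Hence $A$ has density at most $2a'(1-y)$ on $(0,1)$, and $\|A\|\leqslant a'\leqslant1/2$. By (9), $\|\beta_i\|\leqslant4^{-j(r+1-i)}$, so $\|B\|\leqslant4^{-j}/2$. In particular $\|\mu\|<1$. From (6) and $\binom{l+m}{m}\leqslant2^{l+m}$ we obtain

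$$\psi_b(\mu)\leqslant\sum_{l,m\geqslant0}(A^{*l}*B^{*m})(j,\infty). \tag{10}$$

*Terms with $l>j$.* Bounding each term by its total mass gives a sum of at most $4a'^{\,j+1}$.

*Terms with $l<j$.* The steps from $B$ must add up to more than $1$, and each is at most $2j2^{-r}$. So $m\geqslant n+3$ by (9). These terms contribute at most $4\cdot2^{-n-3}\leqslant\varepsilon/2$.

*Terms with $l=j$.* Writing the steps from $A$ as $1-\xi_1,\dots,1-\xi_j$, we have for $z\geqslant0$

$$A^{*j}(j-z,\infty)\leqslant(2a')^j\int_{\xi\geqslant0,\ \sum\xi_i<z}\xi_1\cdots\xi_j\,d\xi=(2a')^j\frac{z^{2j}}{(2j)!}.$$

The term with $m=0$ vanishes. For $m\geqslant1$, convexity of $z^{2j}$ and the inequality $m\leqslant2^{m-1}$ give

$$\int z^{2j}\,dB^{*m}\leqslant m^{2j}\|B\|^{m-1}\int y^{2j}\,dB\leqslant2^{1-m}\,ra'(4j)^{2j}.$$

Since $(2j)!\geqslant(2j/3)^{2j}$ and $r\leqslant2^j$, the terms with $l=j$ contribute at most $2\cdot144^ja'^{\,j+1}$.

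Adding the three contributions yields

$$\psi_b(\mu)\leqslant\frac\varepsilon2+(4+2\cdot144^j)\Big(\frac a{144}\Big)^{j+1}\leqslant\frac\varepsilon2+\frac{a^{j+1}}4=\varepsilon.$$

Lemma 1 with $M=2$ gives price at least $r/576$ on $2^r\leqslant1/\varepsilon$ nodes. $\square$

### 3.4. PROOF OF THE UPPER BOUND

The next lemma is the argument of [9], with proportional scaling replaced by an arbitrary concave capacity rule. Let $\Delta_h$ be the set of routings $h'$ such that $h'_{kP}=0$ whenever $h_{kP}=0$. Quantities belonging to $h'$ carry a prime.

LEMMA 2. *In either model, let $\kappa\geqslant1$. Suppose that for every feasible $(h,c)$ there is a map $C:\Delta_h\to[0,\infty)^L$ with concave components such that $C(h)\leqslant\kappa c$ and every pair $(h',C(h'))$ is feasible. Then $H$ is $\kappa$-concave.*

*Proof.* Let $h=\sum\theta_ih^i$ with all $\theta_i>0$, so that $h^i\in\Delta_h$. For any $c$ feasible with $h$,

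$$\sum_i\theta_iH(h^i)\leqslant\sum_i\theta_iX(C(h^i))\leqslant X\Big(\sum_i\theta_iC(h^i)\Big)\leqslant X(C(h))\leqslant X(\kappa c)\leqslant\kappa X(c).$$

The last step uses concavity and $X(0)\geqslant0$. Take the infimum over $c$. $\square$

In every application we put $C_e=0$ on the links not loaded by $h$. For Theorem 1(b), the rule on the other links comes from the following statement.

PROPOSITION. *There is an absolute constant $K_2$ with the following property. Let $\mu$ be a measure on $(0,\infty)$ without atoms, with $\|\mu\|<1$ and $\psi_b(\mu)\leqslant\varepsilon$. Then there is a bounded step function $\omega\geqslant2$ such that*

$$\int\omega\,d\mu\leqslant K_2\frac n{\log^2n},$$

*and every measure $\mu'$ on $(0,\infty)$ with $\int\omega\,d\mu'\leqslant1$ satisfies $\psi_b(\mu')\leqslant\varepsilon$.*

We begin by discretizing the walk. Let

$$\Lambda=\{\ell\in\{1,\dots,n\}\mid 2^{1-\ell}<\|\mu\|\},$$

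and call its elements *letters*. If $\Lambda$ is empty, then $\|\mu\|\leqslant2\varepsilon$. The constant $\omega=1/\varepsilon$ then works, because $\psi_b(\mu')\leqslant\|\mu'\|$.

Otherwise $\Lambda=\{\ell_0,\dots,n\}$ with $\ell_0\geqslant2$. Choose $0<s_{\ell_0}<\dots<s_{n+1}$ such that $\mu(s_\ell,\infty)=2^{1-\ell}$. A word $\sigma=(\ell_1,\dots,\ell_j)$ over $\Lambda$ is an *overflow word* if $\sum_is_{\ell_i}>b$. Its *sum* is $\sum_i\ell_i$, and we put

$$p(\sigma)=\varepsilon^{-1}2^{-\sum_i\ell_i},\qquad z(\sigma)=-\log p(\sigma).$$

With probability $\varepsilon p(\sigma)$, the walk makes at least $j$ steps and its $i$th step lies in $(s_{\ell_i},s_{\ell_i+1}]$ for each $i\leqslant j$. For an overflow word this event implies that the walk passes $b$. Two such events are disjoint unless one word is a prefix of the other. Therefore

$$\sum_{\sigma\in\mathcal F}p(\sigma)\leqslant1\quad\text{for every prefix-free family }\mathcal F\text{ of overflow words.} \tag{11}$$

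In particular $z(\sigma)\geqslant0$ for every overflow word. Note also that the sum of $\sigma$ is at most $n+z(\sigma)$.

We shall show that likely overflow words take most of their letters from a small set. The method is to exchange inefficient letters for efficient ones with almost the same sum. This idea comes from the proximity theorems for the knapsack problem [2, 3]. Here the exchanges are counted, and (11) limits their number.

We use Raikov's inequality [12]: nonempty closed subsets $A,B$ of a circle of total measure $1$ satisfy $|A+B|\geqslant\min(1,|A|+|B|)$.

LEMMA 3. *Let $U$ be a set of $u\geqslant1$ integers in $[1,R]$, and let $d=\lceil R/u\rceil$. For every $T\geqslant dR$ there is a word over $U$ with sum in $[T,T+d]$.*

*Proof.* Let $\bar u=\max U$. The image of $\bigcup_{\ell\in U}[\ell-1,\ell]$ in $\mathbb R/\bar u\mathbb Z$ is closed and has normalized measure $u/\bar u\geqslant1/d$. Its $d$-fold sumset is closed and has full measure, so it is the whole circle. Thus

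$$T=\sum_{i=1}^d(\ell_i-\xi_i)+m\bar u$$

with $\ell_i\in U$, $\xi_i\in[0,1]$ and $m$ an integer. Since $T\geqslant dR$, we have $m\geqslant0$. Take $\ell_1,\dots,\ell_d$ followed by $m$ copies of $\bar u$. $\square$

From now on the letters of a word are counted with multiplicity.

LEMMA 4. *Let $B=\Lambda\cap(R/2,R]$, and let $u\geqslant\sqrt n$ be an integer. There is a set $U\subseteq B$ with $|U|\leqslant u$ such that every overflow word $\sigma$ has at most*

$$11\frac Ru+8\frac{z(\sigma)}{\log n}$$

*letters in $B\setminus U$.*

*Proof.* If $|B|\leqslant u$, take $U=B$. Otherwise $R>u$, and we let $U$ consist of $u$ letters of $B$ with the largest ratios $s_\ell/\ell$. Put $d=\lceil R/u\rceil\leqslant2R/u$.

Suppose that $\sigma$ has $m$ letters in $B\setminus U$, with sum $T$. If $m<4d$, the bound holds. Assume then that $m\geqslant4d$, so that $T>mR/2$, and put $g=\lfloor m/4\rfloor$.

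Each of the $u^g$ words in $U^g$ has sum at most $mR/4$, which is at most $T-dR$. By Lemma 3 it extends to a word over $U$ with sum in $[T,T+d]$. Append to this the letters of $\sigma$ that are not in $B\setminus U$.

The result is an overflow word. Indeed, with $\theta=\min_{\ell\in U}s_\ell/\ell$, the removed letters contributed at most $\theta T$ to $\sum s_{\ell_i}$, and the new letters contribute at least $\theta T$. Its value of $p$ is at least $2^{-d}p(\sigma)$.

These $u^g$ words differ within their first $g$ letters, so (11) gives $g\log u\leqslant d+z(\sigma)$. Since $\log u\geqslant\max(1,\frac12\log n)$,

$$m\leqslant4g+3\leqslant4d+3+8\frac{z(\sigma)}{\log n}\leqslant11\frac Ru+8\frac{z(\sigma)}{\log n}.\qquad\square$$

LEMMA 5. *There are numbers $v_\ell\geqslant0$, $\ell\in\Lambda$, with $\sum_\ell v_\ell=O(n/\log^2n)$, such that $p(\sigma)\leqslant\prod_iv_{\ell_i}$ for every overflow word $\sigma=(\ell_1,\dots,\ell_j)$. The implied constant is absolute.*

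*Proof.* For bounded $n$ take $v_\ell=1$. We may therefore assume that $n$ exceeds a large absolute constant. Let $\mathcal D$ consist of the powers of two $1,2,4,\dots$ that are at most $\log n$, and let $J^*$ be the largest of them.

*Step 1: small sets of letters.* Fix $I\in\mathcal D$. For each integer $i$ with $0\leqslant i<\log I$, apply Lemma 4 with

$$R_i=2^{-i}\frac nI,\qquad u_i=\Big\lceil2^{-i/2}\frac n{I^2}\Big\rceil\geqslant\frac n{\log^{5/2}n}\geqslant\sqrt n.$$

The intervals $(R_i/2,R_i]$ partition $(n/I^2,n/I]$. Let $U_I$ be the union of the resulting sets and $\Lambda\cap[1,n/I^2]$. Then $U_1=\Lambda$. Since $\sum_i2^{-i/2}<3.5$, we have $|U_I|\leqslant8n/I^2$ and $\sum_iR_i/u_i\leqslant3.5I$.

An overflow word $\sigma$ has at most $(n+z(\sigma))I/n\leqslant I+z(\sigma)/\log n$ letters above $n/I$. So the number $m_I(\sigma)$ of its letters outside $U_I$ satisfies

$$m_I(\sigma)\leqslant40I+(8\log I+1)\frac{z(\sigma)}{\log n}. \tag{12}$$

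*Step 2: weights.* For $J\in\mathcal D$ put $w_J(\ell)=(I/J)^3$, where $I$ is the largest element of $\mathcal D$ with $I\leqslant J$ and $\ell\in U_I$. With $I$ ranging over $\mathcal D$ in the sums below,

$$\sum_\ell w_J(\ell)\leqslant\sum_{I\leqslant J}\frac{8n}{I^2}\Big(\frac IJ\Big)^3\leqslant\frac{16n}{J^2}. \tag{13}$$

A letter of weight $(I/J)^3$ lies outside the $\log(J/I)$ sets $U_{2I},\dots,U_J$. By (12),

$$-\sum_i\log w_J(\ell_i)\leqslant3\sum_{I\leqslant J}m_I(\sigma)\leqslant240J+\frac{3(\log J+1)(8\log J+1)}{\log n}\,z(\sigma).$$

As $J\leqslant\log n$ and $n$ is large, the coefficient of $z(\sigma)$ is at most $1/2$. Thus every overflow word satisfies

$$p(\sigma)^{1/2}\leqslant2^{240J}\prod_iw_J(\ell_i). \tag{14}$$

*Step 3: combining the weights.* Let $E$ be the set of letters occurring in some overflow word that has length less than $J^*$ and $p>n^{-1/2}$. By (11) there are fewer than $\sqrt n$ such words of each length, so $|E|\leqslant\sqrt n\log^2n$. Define

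$$v_\ell=\mathbf 1_E(\ell)+2^{241}\sum_{J\in\mathcal D}n^{-1/(8J)}w_J(\ell).$$

With $x_J=(\log n)/J$, inequality (13) gives

$$\sum_\ell v_\ell\leqslant\sqrt n\log^2n+2^{245}\frac n{\log^2n}\sum_{J\in\mathcal D}x_J^22^{-x_J/8}.$$

The $x_J$ are at least $1$ and form a geometric progression with ratio $2$. The last sum is therefore bounded by an absolute constant.

It remains to check the product bound for an overflow word $\sigma$ of length $j$.

- If $j\geqslant J^*$, use $n^{-1/(8J^*)}\geqslant1/2$ and (14) to get $\prod_iv_{\ell_i}\geqslant2^{240j}\prod_iw_{J^*}(\ell_i)\geqslant p(\sigma)^{1/2}\geqslant p(\sigma)$.
- If $j<J^*$ and $p(\sigma)>n^{-1/2}$, all letters of $\sigma$ lie in $E$, so $\prod_iv_{\ell_i}\geqslant1\geqslant p(\sigma)$.
- If $j<J^*$ and $p(\sigma)\leqslant n^{-1/2}$, choose $J\in\mathcal D$ with $J\leqslant j<2J$. Then (14) gives $\prod_iv_{\ell_i}\geqslant n^{-1/4}p(\sigma)^{1/2}\geqslant p(\sigma)$. $\square$

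*Proof of the Proposition.* Put $s_{\ell_0-1}=0$, $D_\ell=(s_{\ell-1},s_\ell]$ for $\ell\in\Lambda$, and $D_\infty=(s_n,\infty)$. Then $\mu(D_\infty)\leqslant2\varepsilon$ and $\mu(D_\ell)\leqslant2^{1-\ell}$. For $\ell=\ell_0$ the latter follows from $\|\mu\|\leqslant2^{2-\ell_0}$. Define

$$\omega=2+3\cdot2^\ell v_\ell\ \text{ on }D_\ell,\qquad\omega=2+4/\varepsilon\ \text{ on }D_\infty.$$

Then $\int\omega\,d\mu\leqslant10+6\sum_\ell v_\ell=O(n/\log^2n)$.

If $\int\omega\,d\mu'\leqslant1$, then

$$\|\mu'\|\leqslant\frac12,\qquad\mu'(D_\infty)\leqslant\frac\varepsilon4,\qquad\sum_\ell2^\ell v_\ell\,\mu'(D_\ell)\leqslant\frac13.$$

The walk defined by $\mu'$ makes a step in $D_\infty$ with probability at most $\mu'(D_\infty)/(1-\|\mu'\|)\leqslant\varepsilon/2$. If it passes $b$ without such a step, then its steps lie in $D_{\ell_1},\dots,D_{\ell_j}$ for some overflow word $\sigma$. By Lemma 5 this has probability at most

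$$\sum_\sigma\prod_i\mu'(D_{\ell_i})=\varepsilon\sum_\sigma p(\sigma)\prod_i2^{\ell_i}\mu'(D_{\ell_i})\leqslant\varepsilon\sum_{j\geqslant1}3^{-j}=\frac\varepsilon2.\qquad\square$$

*Proof of Theorem 1(b).* Let $(h,c)$ be feasible. For each loaded link take the function $\omega_e$ that the Proposition gives for $\mu_e$ and $b_e$, and put

$$C_e(h')=\sum_kf'_{ek}\int\omega_e\,d\nu_k .$$

This is linear in $h'$. If $f'_e>0$, then $C_e(h')\geqslant2f'_e$, and the resulting measure (4) satisfies $\int\omega_e\,d\mu'_e=1$. So $(h',C(h'))$ is feasible. Finally,

$$C_e(h)=c_e\int\omega_e\,d\mu_e\leqslant K_2\frac n{\log^2n}\,c_e,$$

and Lemma 2 applies. $\square$

### 3.5. THE RESULT FOR A FIXED NUMBER OF TYPES

One might hope that nearly equal packet lengths give a nearly concave cost. This cannot hold uniformly in $\varepsilon$ and the backlog levels.

THEOREM 2. *In the overflow model with at most $r$ types, $H$ is $r$-concave. Conversely, given $r$ and $\delta>0$, for every sufficiently small $\varepsilon$ there is an elementary instance with $r$ types and price at least $r-\delta$. Each of its types has a constant packet length, and the ratio of any two lengths is at most $1+\delta$.*

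*Proof.* Let $(h,c)$ be feasible, and write $F_{ei}$ for the traffic of type $i$ on link $e$. On $\Delta_h$ put

$$C_e(h')=c_e\sum_{i:\,F_{ei}>0}\frac{F'_{ei}}{F_{ei}}.$$

On a link loaded by $h'$ we have $F'_{ei}/C_e(h')\leqslant F_{ei}/c_e$ for all $i$. Hence $\mu'_e\leqslant\mu_e$, and the link is feasible by (5). Since $C(h)\leqslant rc$, Lemma 2 proves the first assertion.

For the converse, choose $M$ and $\bar c>1$ with $(1-1/M)r/\bar c\geqslant r-\delta$. Let $p_i=1+(s+i)r!$ for $i=1,\dots,r$, where the positive integer $s$ is so large that $p_r/p_1\leqslant1+\delta$ and $\sum_i\bar c^{\,-p_i}<1$. The $p_i$ are pairwise coprime. Indeed, a prime dividing two of them divides their difference and hence $r!$, whereas $p_i\equiv1\pmod{r!}$.

Let type $i$ have constant length $1/p_i$, so that $\nu_i$ is uniform on $(0,1/p_i)$. Put

$$Q=\prod_ip_i,\qquad b=1-\frac1{2Q},\qquad\gamma_i=\nu_i^{*p_i}(b,\infty)>0,\qquad d_i=(\varepsilon/\gamma_i)^{1/p_i}.$$

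If $\mu\geqslant(xd_i/c)\nu_i$, then (6) gives $\psi_b(\mu)\geqslant(x/c)^{p_i}\varepsilon$. This proves property (i) of Lemma 1.

For (ii), substitute $\mu=\bar c^{\,-1}\sum_id_i\nu_i$ in the upper bound of (6) and expand. The term with $m_i$ factors $\nu_i$ for each $i$ equals $\varepsilon^{\sum m_i/p_i}$ times a nonnegative constant independent of $\varepsilon$. We obtain a power series in $\varepsilon^{1/Q}$, which converges once $\varepsilon$ is so small that $\|\mu\|<1$.

A term vanishes unless $\sum m_i/p_i>b$. This sum is a multiple of $1/Q$, so it is then at least $1$. If it equals $1$, coprimality gives $p_i\mid m_i$ for all $i$, so one $m_i$ equals $p_i$ and the others are zero. Consequently

$$\psi_b(\mu)\leqslant\varepsilon\sum_i\bar c^{\,-p_i}+O(\varepsilon^{1+1/Q})\leqslant\varepsilon$$

for small $\varepsilon$. Lemma 1 completes the proof. $\square$

## 4. The result for mean delay

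Concavity also fails under a bound on the mean delay, but only by a bounded factor.

THEOREM 3. *In the delay model $H$ is $\frac54$-concave. There are elementary instances with two types whose price is arbitrarily close to $\frac54$.*

*Proof.* Let $(h,c)$ be feasible, and let $q_e>0$ be the value of $G_e$ on a loaded link. Rearranging (8) shows that, for $c'_e>f'_e>0$, the inequality $G'_e\leqslant q_e$ is equivalent to

$$\Big(c'_e-\frac{f'_e}{q_e}\Big)(c'_e-f'_e)\geqslant\frac{\lambda'_eg'_e}{2q_e}. \tag{15}$$

With $\tau_e=\max(1,1/q_e)$, define

$$C_e(h')=\tau_ef'_e+\sqrt{\frac{\lambda'_eg'_e}{2q_e}}.$$

This is concave, because $f'_e$, $\lambda'_e$ and $g'_e$ are nonnegative linear functions of $h'$. With this capacity, each factor on the left of (15) is at least the square root of the right side. So $(h',C(h'))$ is feasible.

At $(h,c)$, equality holds in (15) and both factors are positive. The smaller is $c_e-\tau_ef_e$, and the larger is at most $c_e$. Hence

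$$C_e(h)\leqslant\tau_ef_e+\sqrt{c_e(c_e-\tau_ef_e)}\leqslant\tau_ef_e+\frac{c_e}4+(c_e-\tau_ef_e)=\frac54c_e.$$

Lemma 2 gives the first assertion, and the following example gives the second. $\square$

### 4.1. AN EXAMPLE

Use the graph of Lemma 1 with two layers and $M$ leaves. The commodity of the root has traffic $3M$ and packets of length $1$. For a large parameter $W$, the commodity of each leaf has traffic $1/W$ and gamma distributed lengths with $\mathrm EZ=W^{-2}$ and $\mathrm EZ^2=1$. It contributes $W$ to both $\lambda_e$ and $g_e$.

Divide the root's traffic equally and give every access link capacity $4$. These links have $f_e=3+1/W$ and $\lambda_e=g_e=W+3$. Their common value of $G_e$ is therefore $\bar G=(1+o(1))W^2/8$ as $W\to\infty$. Put $q=M\bar G+1$. The free links can be given enough capacity to contribute at most $1$ in total, so this routing costs at most $4M$.

In a single-path routing one access link needs capacity above $3M$. Each of the other $M-1$ has $G_e\geqslant W^2/(2c_e^2)$. Summing over these links and using convexity,

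$$\frac{(M-1)^3}{(\sum c_e)^2}\leqslant\sum c_e^{-2}\leqslant\frac{2q}{W^2}=(1+o(1))\frac M4.$$

The price is thus at least $\frac34+\frac12(1-1/M)^{3/2}-o(1)$. It approaches $5/4$ when first $W$ and then $M$ tend to infinity.

## 5. Discussion

Poisson arrivals and invariance under scaling do not by themselves give concavity. The Concavity Theorem of [9] also uses the fact that the traffic on a link is described by one number. Without that, its conclusion holds within a factor $5/4$ for mean delay, and within no absolute constant for overflow probabilities.

The proofs also determine the worst-case loss of effective bandwidths on one M/G/1 link. Call a linear capacity rule *safe* if it ensures (7) for every mixture of the given types. By the Proposition, each mixture admits a safe rule that assigns it $O(n/\log^2n)$ times the capacity it needs. For the types of Section 3.3, property (i) forces every safe rule to assign at least $r=\Theta(n/\log^2n)$ to a mixture for which $288$ suffices.

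These are worst-case statements. The constants in Theorem 1 are far apart, and the overflow examples need very small $\varepsilon$, so they do not predict the savings from splitting in a typical network. The lower bounds also use directed links, some of which are free. We have not determined the price in undirected networks with all paths admissible, or for finite buffers that discard packets.
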